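\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Fairness of Redistricting Ghost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Redistricting Ghost, two parties alternately assign voters to $j$ districts of size $2m+1$. We study the game with known voter preferences and no geographic constraints. Liang and Amenta proved that a minority with at least $2q(m+1)$ voters, moving first, can win $q$ districts. For large $m$, this puts it at most one district below its proportional share. We prove their theorem in a few lines, with one voter fewer, by fixing $q$ pairs of districts before play begins. A similar strategy gives their ``cracking'' bound for the majority when $m+1\geq 2(j+q)$; we show that this bound can fail for small $m$. By a separate, longer argument, the minority can win its proportional share rounded down, for every $m$ and either order of play.
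\end{abstract}

\section{Introduction}

In the 2016 presidential election, the two major parties nearly tied in New Hampshire. Mixon and Villar \cite{MV} found seven ways to group its counties into two contiguous districts of roughly equal population. On the 2016 returns, six of these maps give each party a seat, and the seventh gives both seats to the Democrats. So even in a small state it matters who chooses the map.

One remedy is to have the two parties build the map together, under rules that let each protect itself. The guarantees of such a protocol are most convincing when the participants can check them. Here we give a proof short enough for that purpose.

\textbf{Redistricting Ghost:}
In the protocol of Mixon and Villar, the parties move alternately, and a move assigns one voter, of either party, to a district. We work throughout in the abstract setting, where every voter's preference is known and the only constraint is that each of the $j$ districts receives $2m+1$ voters. The main theorem of Liang and Amenta \cite{LA} is that a minority with $n\geq 2q(m+1)$ voters, moving first, can win $q$ districts. Taking $m$ large, they deduce that it can win $p-1$ districts, where $p$ is its proportional share rounded to the nearest integer.

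\textbf{Our results:}
Our main contribution is a short proof of this theorem (Theorem~\ref{thm:minority}), under the slightly weaker hypothesis $n\geq 2q(m+1)-1$. The minority player sets aside $q$ pairs of districts, and takes one district from each pair by replying in the pair where his opponent has just played. All that has to be checked is that his moves are legal. The $p-1$ guarantee follows for $m\geq p-3$.

We add two results on which that proof does not depend. The same way of replying gives the bound of \cite{LA} for the majority player, exactly when $m+1\geq 2(j+q)$ and to within $2q$ voters otherwise (Theorem~\ref{thm:majority}). A more careful minority strategy removes the condition on $m$ from the $p-1$ guarantee (Theorem~\ref{thm:quota}).

\section{Related Literature}

Several two-party redistricting protocols have provable guarantees, including the I-cut-you-freeze protocol of Pegden, Procaccia and Yu \cite{PPY} and the threshold mechanism of Tucker-Foltz \cite{TF}. We know of two earlier analyses of Redistricting Ghost.

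Mixon and Villar \cite[Theorem 1]{MV} showed that optimal play gives each of two equal parties half of the districts, provided $m>7j$ in our notation. Their second player pairs up the districts and mirrors every move, placing a voter of the other party in the partner district. Their first player uses a more involved strategy. He recomputes a set of target districts at every turn, defends his leads in them, and keeps enough empty districts in reserve.

Liang and Amenta \cite[Theorem 8]{LA} treat unequal parties with a strategy of the latter kind. They assign scores to sets of $q$ districts and play in a set of maximum score. Their proof compares the maximizing sets, preserves a three-part invariant through a case analysis of the opponent's moves, and counts the moves that raise the score. We know of no other proof of their guarantee.

We reach the same guarantee by a different strategy, built from familiar parts. Pairing the districts comes from the mirror strategy, and pairing strategies in general are classical \cite{HJ}. Defending a district where it is attacked, and counting on the use of every second minority voter, are ideas found in both \cite{MV} and \cite{LA}. What is new is that each target gets its own reserve district in advance, so that a target, once started, is never changed. This makes the score, the maximizing sets and the case analysis unnecessary.

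For the majority player, Liang and Amenta \cite[Theorem 9]{LA} try to place a fixed number of minority voters in every district. We keep this idea and the outline of their count. We simplify the strategy and account for a rounding term.

\section{Definitions and Notation}

We use the terminology of \cite{LA}. The voters of player $A$ (she) are \emph{apples}, and those of player $B$ (he) are \emph{bricks}. There are $j$ districts of capacity $2m+1$, all initially empty, and $v=j(2m+1)$ voters, of whom $n\leq v/2$ are bricks. We take $m\geq1$, since for $m=0$ every game ends with $B$ winning exactly $n$ districts.

A district is \emph{open} if it holds at most $2m$ voters. A move places an unplayed apple or brick in an open district. The players alternate, and $B$ starts unless we say otherwise. At the end, $B$ wins the districts holding at least $m+1$ bricks. We say that $B$ \emph{can win} $q$ districts if he has a strategy that wins at least $q$ of them however $A$ plays.

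The proportional share $p$ is the integer nearest to $jn/v=n/(2m+1)$. Since $n$ is an integer and $n\geq(p-\frac12)(2m+1)$, we have
\begin{equation}
n\geq (p-1)(2m+1)+m+1. \label{eq:p}
\end{equation}

\section{Strategy for the Minority Player}

Let $q\geq1$ and $n\geq 2q(m+1)-1$. Then $q(2m+1)\leq n\leq v/2$, so $2q\leq j$, and $B$ can fix $q$ disjoint pairs of districts. Call a pair \emph{unfinished} until $B$ himself has played $m+1$ bricks in it. He uses Algorithm~\ref{alg:minority} for his first $q(m+1)$ turns, and plays arbitrarily afterwards.

\begin{algorithm}[H]
\DontPrintSemicolon
If $A$ has just played in an unfinished pair, choose that pair. Otherwise choose any unfinished pair.\;
On the first visit to the pair, play a brick to an empty district of it. On later visits, play a brick to that same district.\;
\caption{Follow $A$ from pair to pair}
\label{alg:minority}
\end{algorithm}

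\begin{theorem}
\label{thm:minority}
If $n\geq 2q(m+1)-1$, then $B$ can win $q$ districts.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg:minority} puts $m+1$ bricks into one district of each pair, so we need only check that its moves are legal. They are among the first $2q(m+1)-1\leq n$ moves of the game, so a brick is always available.

Every move by $A$ in an unfinished pair is answered there at once. Hence she plays in a pair at most once before $B$'s first visit, which leaves one of its two districts empty for him. She also plays there at most once between consecutive visits. So on his $i$th visit, where $i\leq m+1$, his district holds at most $2(i-1)\leq 2m$ voters and is open.
\end{proof}

If $A$ moves first, the same proof works for $n\geq 2q(m+1)$.

\section{Strategy for the Majority Player}

The cracking bound of \cite{LA} states that, to win $q$ districts, $B$ needs at least
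$$
f(q)=2q\left(1-\frac{q}{j+q}\right)(m+1)-1
$$
bricks. That paper regards $m$ as much larger than $j$, and sometimes neglects additive terms depending only on $j$ and $q$. We prove the bound in a form that makes both conventions explicit.

\begin{theorem}
\label{thm:majority}
If $B$ can win $q\geq1$ districts, then $n>f(q)-2q$. If also $m+1\geq 2(j+q)$, then $n>f(q)$.
\end{theorem}

Put $x=q(m+1)/(j+q)$ and $c=\lceil x\rceil$. Since $q\leq j$, we have $0<x\leq(m+1)/2\leq m$, so $1\leq c\leq m$. The value of $x$ is chosen so that
\begin{equation}
f(q)+1=2q(m+1-x)=q(m+1)+(j-q)x. \label{eq:x}
\end{equation}
Call a district \emph{short} if it holds fewer than $c$ bricks. Player $A$ uses Algorithm~\ref{alg:majority} for as long as bricks remain.

\begin{algorithm}[H]
\DontPrintSemicolon
If the district in which $B$ has just played is short, play a brick there.\;
Otherwise play a brick to any short district, or to any open district if none is short.\;
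\caption{Follow $B$ from district to district}
\label{alg:majority}
\end{algorithm}

\begin{lemma}
The moves of Algorithm~\ref{alg:majority} are legal.
\end{lemma}

\begin{proof}
While bricks remain, every apple in a short district was played by $B$. Each of these, except perhaps one just played, was answered there with a brick. So a short district holds at most $c-1$ bricks and $c$ apples, and is open.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:majority}]
Suppose $B$ wins at least $q$ districts against Algorithm~\ref{alg:majority}. If no district is short at the end, then \eqref{eq:x} gives
$$
n\geq q(m+1)+(j-q)c>f(q).
$$
Otherwise some district is short throughout, so $A$ plays bricks only to short districts. At least $q(m+1-c)$ bricks are played to districts that are no longer short, and all of these are played by $B$. At least $c$ bricks precede the first of them, and $A$ answers each of them, except perhaps the last, with a brick. Since $c<x+1$, \eqref{eq:x} gives
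$$
n\geq c+2q(m+1-c)-1>f(q)-2q+c.
$$
Finally, $m+1\geq2(j+q)$ implies $c\geq x\geq2q$.
\end{proof}

The exact bound $n\geq f(q)$ does need a condition on $m$. (The derivation in \cite{LA} removes a floor that is multiplied by $j-q$.) Take $j=15$, $m=1$ and $n=6$, so that $n<f(2)=103/17$. Then $B$ can still win two districts. He opens with a brick. If $A$ replies with an apple, a brick is sure to remain for the seventh move, so Algorithm~\ref{alg:minority} succeeds. If she adds a brick to his district, that district is won, and he spends his next two turns on an empty one. If she puts a brick in another district, he spends one turn on each of the two occupied districts.

\section{Fairness Relative to Proportional Allocation}

\begin{corollary}
\label{cor:p}
If $m\geq p-3$, then $B$ can win $p-1$ districts.
\end{corollary}

\begin{proof}
We may assume $p\geq2$. By \eqref{eq:p}, $n\geq 2(p-1)(m+1)-1+(m-p+3)$. Apply Theorem~\ref{thm:minority}.
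\end{proof}

The corresponding step in \cite[Section 7]{LA} uses an inequality equivalent to $m\geq p-2$, which holds under their convention that $m$ is large. So Theorem~\ref{thm:minority} and Corollary~\ref{cor:p} recover their guarantees for the minority in full.

The rest of this section goes further, and removes the condition on $m$. The idea is to start new districts only in response to $A$, and meanwhile to save bricks with a relaxed form of the mirror strategy of \cite{MV}.

\begin{theorem}
\label{thm:quota}
For every $m$, and whichever player moves first, $B$ can win $\lfloor jn/v\rfloor\geq p-1$ districts.
\end{theorem}

\begin{proof}
Let $q=\lfloor n/(2m+1)\rfloor$, so that $2q\leq j$. We may assume $q\geq1$. Write $|d|$ for the number of voters in district $d$. The \emph{lead} of $d$ is its number of bricks minus its number of apples, and has the same parity as $|d|$. A \emph{brick district} is one with positive lead. Call a position \emph{tidy} if its nonempty districts can be partitioned into
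\begin{itemize}
\item \emph{singles}: brick districts $d$ with $|d|$ odd, and
\item \emph{couples} $(d,d')$, where $d$ is a brick district, the two leads sum to zero, and $|d|\geq|d'|$.
\end{itemize}
A couple holds $(|d|+|d'|)/2\leq|d|$ bricks. So in a tidy position
\begin{equation}
\text{number of bricks played}\ \leq\sum_{\text{brick districts }d}|d|. \label{eq:tidy}
\end{equation}

\emph{The opening.} First $B$ aims for a tidy position with exactly $q$ brick districts. The empty position is tidy, and if $B$ starts he plays a brick, making a single. Suppose $A$ is to move in a tidy position with $k<q$ brick districts. At least $j-2k\geq2$ districts are empty, and by \eqref{eq:tidy} at least $2m+1\geq3$ bricks remain. After her move at most $k+1\leq q$ districts have negative lead. If no apples then remain, $B$ wins all the other districts, of which there are at least $j-q\geq q$, and we are done. Otherwise he has both kinds of voter available, and replies as follows.
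\begin{enumerate}
\item \emph{She played in an empty district.} If this made the $q$th brick district, it is a single and the opening is over. Otherwise $B$ plays a brick to another empty district. The two new districts form two singles or a couple.
\item \emph{She played in a single.} Its size is now even, so it is open. He adds a brick, and it is a single again.
\item \emph{She played in a couple $(d,d')$, bringing the lead of $d'$ to zero.} The leads were $1$ and $-1$, so both sizes were odd. He adds a brick to $d'$, making two singles.
\item \emph{She made any other move in a couple $(d,d')$.} The couple now holds an odd number of voters, so it has room. He plays the opposite kind of voter to hers, to $d$ if it is open and to $d'$ otherwise. The leads again sum to zero. If he played to $d$, the lead of $d'$ is still negative. If not, $d$ is full, and its lead is nonnegative and odd, hence positive. In both cases $|d|\geq|d'|$, so $(d,d')$ is still a couple.
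\end{enumerate}
Each case leaves a tidy position with at most $q$ brick districts. The game is finite and cannot end while districts are empty, so $B$ achieves his aim.

\emph{The endgame.} Let $s=\sum(2m+1-|d|)$, summed over the $q$ brick districts. By \eqref{eq:tidy}, at least $s$ bricks remain. Each brick district already holds at least $(|d|+1)/2$ bricks, so at most $s/2$ more bricks are needed to win all $q$. Now $B$ plays bricks to those of the $q$ districts that have at most $m$ bricks, following $A$ whenever her last move was in such a district. On his turns these districts have nonnegative lead, so they are open. He finishes within the next $s$ moves of the game, so the bricks suffice.
\end{proof}

When $n=v/2$, Theorem~\ref{thm:quota} applies to both players. This gives the theorem of Mixon and Villar without the assumption $m>7j$.

\section{Discussion}

Algorithm~\ref{alg:minority} looks only at where $A$ plays, and never at which kind of voter she plays. When counting room it allows for all her moves to be apples, and when counting bricks it allows for all of them to be bricks. This is why its proof needs no cases, and it explains the number $2q(m+1)$: $B$ needs $q(m+1)$ turns, and each turn may cost him two bricks. Theorem~\ref{thm:quota} shows that watching what she plays lowers the requirement to $q(2m+1)$.

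For large $m$ there is still a gap, linear in $m$, between $q(2m+1)$ and $f(q)$, and we have not determined the exact threshold. Our strategies also rely on being able to place any voter in any open district, so they give no guarantee under geographic or legal constraints.

\end{document}
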